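# Dual Polynomial Programs as Semidefinite Programs of Bounded Order

Claude

*Autonomous unpublished manuscript*

Our starting point is the theorem of P. Huard [1] on the dual of a convex program, which extends a result of Dorn [2] and complements one of Wolfe [3]. It differs from linear programming duality in two respects. The dual program is not convex, and the return from dual to primal requires a Hessian that is nonsingular in the nonlinear variables. The symmetric dual programs of Dantzig, Eisenberg and Cottle [4], built on a convex–concave function, share both features.

We prove that when the data are polynomials, convex or convex–concave on the whole space, such programs are exactly semidefinite programs. No hypothesis is made on Hessians, Slater points or boundedness. The order of the matrices depends only on the number of variables and the degree, although we obtain no explicit estimate for it.

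Helton and Nie [5] found semidefinite representations of compact convex sets under a sum-of-squares condition, or under a nondegeneracy condition such as a positive definite Lagrangian Hessian, which is Huard's hypothesis again. Scheiderer [6] found second-order cone representations of compact convex sets with Nash-smooth, positively curved boundary. He also showed that some convex semialgebraic sets have no semidefinite representation [7]. Juditsky and Nemirovski [8] defined conic representations of convex–concave functions and monotone maps, and gave rules for building them. We add that every convex–concave polynomial has such a representation, and that its order is bounded independently of the coefficients.

Four ideas are borrowed: the passage from factorizations to representations [9], Scheiderer's calculation in a tensor product of real closed fields [10], Schulz's weights at a flat point of a convex function [11], and Glaeser's inequality for nonnegative functions [12].

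## Notations

Vectors are columns, $K_x$ and $K_y$ are rows of partial derivatives, and $e_i$ are the coordinate vectors. We write $X\succeq0$ for a positive semidefinite matrix and $\langle X,Y\rangle$ for the trace product. The letters $c,C$ denote positive real constants.

A polynomial $K(x,y)$ is *convex–concave* if, on the whole space, it is convex in $x$ and concave in $y$. Either group of variables may be absent.

A *kernel* is a polynomial $\sigma(z,z')$ of degree at most $d$, where $d\ge2$, which vanishes with its first derivatives when $z=z'$. It is *definite* if it is positive whenever $z\ne z'$. We also use the following conventions.

- $\nabla\sigma$ is the gradient in the first argument.
- The *quadratic form* $H$ of $\sigma$ at $w$ is given by $\sigma(w+h,w)=H[h]+O(|h|^3)$.
- For an affine map $T$, we put $T^*\sigma(z,z')=\sigma(Tz,Tz')$. For an affine vector field $X$ with flow $T_t$, $X\sigma$ is the derivative of $T_t^*\sigma$ at $t=0$.
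- A *factorization of order $\ell$* is an identity
$$\sigma(z,z')=\langle\Phi(z),\Psi(z')\rangle,\qquad \Phi(z)\succeq0,\quad\Psi(z')\succeq0,\tag{1}$$
with matrices of order $\ell$. No regularity is required of $\Phi$ and $\Psi$.

Put $N=d!$. A *system of weights* gives $z_i$ and $z_i'$ the weight $m_i=N/k_i$, where $k_i$ is even and $2\le k_i\le d$. We write $\delta_tz=(t^{m_i}z_i)_i$. A monomial $\alpha$ in $(z,z')$ has weight $|\alpha|$, and its coefficient in $\sigma$ is $\sigma_\alpha$. The fields $\partial_i$ and $z_j\partial_i$ have weights $-m_i$ and $m_j-m_i$. The span of the $e_i$ of weight $N/2$ is $V$, and $z_V$ is the component of $z$ in $V$.

## Dual programs

Let $K(x,y)$ be a convex–concave polynomial in $z=(x,y)\in\mathbb R^n$. Let $a(x)$ and $b(y)$ be vectors of convex polynomials, with $\mu$ components in all. All degrees are at most $d$. Consider the pair

$$\left.\begin{array}{l}\text{minimize } K(x,y)-u^Tb(y)\\[2pt] \text{subject to } K_y-u^T\dfrac{db}{dy}=0,\quad u\ge0,\quad a(x)\le0,\end{array}\right\}\ \text{Problem I}$$

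$$\left.\begin{array}{l}\text{maximize } K(x,y)+v^Ta(x)\\[2pt] \text{subject to } K_x+v^T\dfrac{da}{dx}=0,\quad v\ge0,\quad b(y)\le0.\end{array}\right\}\ \text{Problem II}$$

When $y$ and $b$ are absent, these are Huard's programs. When $a=-x$ and $b=-y$, they are the symmetric pair of [4], apart from its additional sign conditions. In general neither program is convex. Weak duality rests on the nonnegative kernel

$$\sigma_K(z,z')=K(z)+K_y(z)(y'-y)-K(z')-K_x(z')(x-x').\tag{2}$$

## Duality theorem

*For every $n$ and $d$ there is an integer $\ell$ such that the following hold for all polynomial data as above.*

1) *The kernel $\sigma_K$ has a factorization of order $\ell$. Moreover $K(x,y)$ is the maximum of $t+q^Tx$ over $q$, $t$ and $Y\succeq0$ of order $\ell$, subject to finitely many linear equations in $(y,q,t,Y)$.*

2) *There is a Problem II′ with a linear objective, finitely many linear constraints and $\mu+1$ positive semidefinite matrix variables of order $\ell$, which has the same feasible pairs $(y,v)$ as Problem II and the same best value for each pair. The corresponding statement holds for Problem I and the pairs $(x,u)$.*

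3) *If $y$ and $b$ are absent and Problem II has a finite supremum $\gamma$, then Problem I attains the minimum $\gamma$. Its optimal solutions are exactly the Lagrange multipliers of Eq. (5) below in Problem II′.*

## Proof

The factorization is established in the following sections. We first deduce the other assertions from it. We use the theorem of Belousov and Klatte [13]: a convex polynomial which is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there.

1) Given (1) for $\sigma_K$, impose $Y_0\succeq0$ and

$$K(z')+K_y(z')(y-y')-q_0^Tx'-t_0=\langle\Phi(z'),Y_0\rangle\quad\text{for all }z'.\tag{3}$$

These are linear equations in finitely many unknowns $(y,q_0,t_0,Y_0)$, so finitely many of them suffice. Taking $y'=y$ shows that $t_0+q_0^Tx'\le K(x',y)$ for all $x'$. The tangent function of $K(\cdot,y)$ at $x$ satisfies (3) with $Y_0=\Psi(x,y)$. This proves the formula for $K$.

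2) Let $\Phi_i$ be the first factor for $a_i$. Impose $v_i\ge0$, $Y_i\succeq0$ and

$$v_ia_i(x')-q_i^Tx'-t_i=\langle\Phi_i(x'),Y_i\rangle\quad\text{for all }x'.\tag{4}$$

Each solution gives an affine minorant of $v_ia_i$, and all tangent functions occur. Express $b_j(y)\le0$ by applying part 1 to $-b_j$. Problem II′ is to maximize $\sum_{i\ge0}t_i$ under all these conditions and

$$\textstyle\sum_{i\ge0}q_i=0.\tag{5}$$

A feasible point of Problem II gives, through its tangent functions, a feasible point of Problem II′ with the same value. Conversely, at a feasible point of Problem II′ the convex polynomial $K(\cdot,y)+v^Ta$ is at least $\sum t_i$. Any minimizer of it completes $(y,v)$ to a feasible point of Problem II with at least that value. Problem I is symmetric.

3) Write $f=K$. The set of vectors that dominate $(f(x),a(x))$ for some $x$ is convex. It is closed by [13], applied to the least uniform violation of these inequalities.

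If this set omitted $(\gamma,0)$, separation would give $(\lambda_0,\lambda)\ge0$ with $\inf\,[\lambda_0(f-\gamma)+\lambda^Ta]>0$. Adding a small multiple of $(1,v)$, with $v$ feasible in Problem II, we may suppose $\lambda_0>0$. Minimizing in $x$ then gives a feasible point of Problem II with value above $\gamma$, a contradiction. By weak duality, Problem I therefore attains the minimum $\gamma$.

Finally, drop (5) and maximize $\sum(t_i+q_i^Tx)$. The result is $f(x)$ if $a(x)\le0$, and $+\infty$ otherwise. It equals $\gamma$ exactly when $x$ solves Problem I.

## Regular classes of kernels

Let $\mathcal C$ be a class of nonnegative kernels, in any number of variables. Suppose that its members on each $\mathbb R^n$ form a closed cone, and that it is stable under $T^*$ for all affine maps between such spaces. We call $\mathcal C$ *regular* if its members have two properties.

**(A)** If $\sigma(e_i,0)=0$ for all $i$, then $\sigma=0$.

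**(B)** Let $\sigma$ be definite and homogeneous of weight $N$. If an affine field $X$, homogeneous of weight $-\nu$ with $0<\nu<N/2$, satisfies $X\sigma=0$, then $X(0)=0$.

The conclusion of (B) implies $X=0$. Indeed, the flow of $X$ is polynomial in time, and it then preserves the compact sets $\{\sigma(\cdot,0)\le C\}$.

**Factorization theorem.** *The members of a regular class on $\mathbb R^n$ all have factorizations of one finite order.*

We check that this applies to (2). For convex–concave polynomials $K$ on $\mathbb R^n\times\mathbb R^n$, consider the kernels

$$\begin{aligned}\sigma(z,z')={}&\big[K(z,z')-K(z',z')-K_x(z',z')(z-z')\big]\\&+\big[K(z,z)+K_y(z,z)(z'-z)-K(z,z')\big].\end{aligned}\tag{6}$$

Both brackets are nonnegative. The class is stable under affine substitutions. It contains (2), because $K$ may depend on only part of each argument. Monomials affine in each argument, which we call *bi-affine*, do not affect (6), and we omit them from $K$.

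*Property (A).* Suppose that $K(x_0,\cdot)$ is affine on a line. The second derivative of $K(x,\cdot)$ along this line is nonpositive and vanishes at $x=x_0$. Its $x$-gradient therefore vanishes there, so $K_x(x_0,\cdot)$ is affine on the line too. By convexity in $x$, every $K(x,\cdot)$ has an affine minorant on the line. Being concave, it is affine on that line, and hence on all parallel lines. The same holds with the arguments exchanged.

Thus $\sigma(h,0)=0$ if and only if $K$ is everywhere affine along $h$ in each argument. This proves (A). It also shows that $\sigma=0$ forces $K=0$. By compactness $\|K\|\le C\|\sigma\|$ in the coefficient norm, so the class is closed.

*Property (B).* The bound on $\|K\|$, applied to $t^{-N}\delta_t^*K$, shows that $K$ is homogeneous. Applied along the flow of $X$, it shows that $\beta=XK$ is bi-affine. Suppose $X(0)=e\ne0$, so that $\nu\le N/4$, and let $\gamma(t)$ be the orbit of $0$. Then

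$$K(\gamma(1),0)-K(0,\gamma(-1))=\int_0^1\beta(\gamma(t),\gamma(t-1))\,dt.$$

Since $\beta$ has weight $N-\nu$, each of its monomials pairs a coordinate of weight $N/2$ with one of weight $N/4$. The integral therefore vanishes unless $\nu=N/4$ and $\gamma(t)=te+t^2e'$ with $0\ne e'\in V$.

In that exceptional case put $k=K(se+\xi e',\,te+\eta e')$. The inequalities $k_{ss}\ge0\ge k_{tt}$ exclude the monomials $\xi s^2,\eta s^2,\xi t^2,\eta t^2$ and $s^2t^2$, and then $s^3t$ and $st^3$. Now $k_{ss}=0$ when $s=0$, which forces $k_{s\xi}=0$ there. This excludes $\xi st$, and $\eta st$ is excluded likewise. Hence

$$k=As^4+B\xi^2-A't^4-B'\eta^2,$$

with $A,A',B,B'\ge0$ and $B+B'=\sigma(e',0)>0$. It follows that $\sigma(\gamma(t+1),\gamma(t))\ge(B+B')(2t+1)^2$. The left side is constant because $X\sigma=0$, so this case is impossible.

The integral is therefore zero. We have $K(\cdot,0)\ge0\ge K(0,\cdot)$, and along $\gamma$ both functions are multiples of $t^{N/\nu}$. Both must vanish at $h=\gamma(1)\ne0$. The argument for (A) gives $\sigma(h,0)=0$, contrary to definiteness.

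It remains to prove the factorization theorem. Fix a regular class $\mathcal C$.

## The case where the Hessian is singular

Property (A) and compactness give $\|\sigma\|\le C\sum\sigma(e_i,0)$. Consequently, for $Tz=w+\sum z_ih_i$,

$$\|T^*\sigma\|\le C\sum_i\sigma(w+h_i,w).\tag{7}$$

**Lemma 1.** *Every $\sigma\in\mathcal C$ is the pullback, by a linear projection, of a definite member. If $\sigma$ is definite, any point is the origin of affine coordinates with weights for which*

$$\sigma=\sigma_0+\text{terms of weight}>N,$$

*where $\sigma_0\in\mathcal C$ is definite and homogeneous of weight $N$. There are also coordinates and weights for which this holds with terms of weight $<N$.*

*Proof.* If $\sigma(w+h,w)=0$, then $\sigma$ vanishes on the line $w+\mathbb Rh$ by (A). By (7), the polynomials $\sigma(z+th,z')$ and $\sigma(z,z'+th)$ are bounded in $t$, hence constant. Such vectors $h$ thus form a subspace independent of $w$, and $\sigma$ is definite on any complement.

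Let $\sigma$ be definite and take the given point as origin. By (7), the vectors $h$ with $\sigma(th,0)=O(t^k)$ as $t\to0$ form a subspace $A_k$. Choose a basis adapted to these subspaces, and let $k_i$ be the order of vanishing along $e_i$. It is even.

By (7), $t^{-N}\delta_t^*\sigma$ is bounded as $t\to0$, so it tends to a homogeneous $\sigma_0\in\mathcal C$. The null subspace of $\sigma_0$ is stable under the $\delta_t$, and so is spanned by vectors of a single weight. A nonzero vector of weight $N/k$ has order exactly $k$, and is therefore not null. Hence $\sigma_0$ is definite. For the last assertion use degrees in place of orders, and let $t\to\infty$. ∎

Fix a definite $\sigma$, a point, and coordinates of the first kind. Call $\sum k_i$ the *type* of this pair. Its quadratic form depends only on $h_V$ and is positive definite on $V$.

Let $\Gamma$ be the product of the affine group and the positive scalars. It acts on pairs, on the right, by $(G,w)(T,\lambda)=(\lambda T^*G,T^{-1}w)$. Put $\Delta_t=(\delta_t,t^{-N})$.

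Let $U\subset\Gamma$ be the group of maps $z_i\mapsto z_i+b_i+\sum_{m_j<m_i}a_{ij}z_j$. Its Lie algebra is the direct sum of the translations in $V$ and the space $\mathfrak u$ spanned by the fields in (B). By (B), $X\mapsto X\sigma_0$ is injective on $\mathfrak u$. Choose a linear left inverse $\pi$, defined on all kernels, which sends weight $N-\nu$ to weight $-\nu$. On the Lie algebra of $U$, the map

$$X\longmapsto\big(\pi(X\sigma),\,X(0)_V\big)\tag{8}$$

is invertible, because it is triangular with respect to weight.

A *model* is a real pair $(P,\vartheta)\ne(\sigma_0,0)$ with

$$P\in\mathcal C,\qquad P=\sigma_0+\text{terms of weight}<N,\qquad \pi(P)=0,\qquad\vartheta_V=0.$$

Such a $P$ is definite, since $P(z,0)\to\infty$ as $|z|\to\infty$. The $\Delta_t$ permute the models. Put $e=(m_i\vartheta_i)_i$. Put $L=V$ if $P\ne\sigma_0$, and $L=V\oplus\mathbb Re$ if $P=\sigma_0$.

**Lemma 2.** *A model has smaller type than $(\sigma,0)$. Its kernel $P$ is invariant under translations in $V$, and its quadratic form $H_1$ at $\vartheta$ is positive definite on $L$.*

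*Proof.* Let $D_k$ be the span of the $e_i$ with $k_i\le k$, and let $A_k$ be the order subspaces of $P$ at $\vartheta$. For $0\ne h\in D_k$, the nonzero polynomial $P(\vartheta+th,\vartheta)$ has degree at most $k$. Thus $A_{k+1}\cap D_k=0$. The type $\sum_{k\ge1}\dim A_k$ is therefore at most $\sum k_i$, with equality only if $A_k\oplus D_{k-1}=\mathbb R^n$ for every $k$.

Suppose equality holds. Let $h_i$ be the component of $e_i$ in $A_{k_i}$, and put $Tz=\vartheta+\sum z_ih_i$. Then $T\in U$, and (7) shows that $T^*P$ has no terms of weight $<N$. Hence $(P,\vartheta)=(\sigma_0,0)S$ with $S=T^{-1}$. The equations $\pi(S^*\sigma_0)=0$ and $(S^{-1}0)_V=0$ also hold for $\delta_tS\delta_t^{-1}$, which tends to the identity as $t\to0$. By (8), applied to $\sigma_0$, the identity is an isolated solution. So $S$ is the identity, which is excluded.

For $h\in V$, the polynomial $P(z+th,z'+th)$ has degree at most two in $t$, and its coefficient of $t^2$ is $\sigma_0(h,h)=0$. Being nonnegative, it is constant.

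Every nonzero vector of $L$ is thus the value at $\vartheta$ of an affine field $Y$ with $YP\in\mathbb RP$. Use the coordinates of Lemma 1 at $\vartheta$. The lowest homogeneous part of $Y$ has negative weight and annihilates the lowest part of $P$. By (B), its weight is $-N/2$. Therefore $H_1[Y(\vartheta)]>0$. ∎

For every real pair with definite kernel we now fix the coordinates, the map $\pi$, and one *chosen model* in each $\Delta$-orbit of models. If a chosen model has $P\ne\sigma_0$, we also fix a monomial $\alpha_0$ with $|\alpha_0|<N$ and $P_{\alpha_0}\ne0$.

## Centers

Let $R$ be an ultrapower of $\mathbb R$. Real sets and functions extend to $R$. An element is *finite* if it is bounded by a real number, and a bar then denotes its real *residue* (standard part). A pair $(G,w)$ over $R$ is *admissible* if $G\in\mathcal C$, the coefficients of $G$ and the point $w$ are finite, and $\bar G$ is definite.

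We define centers by induction on the type, in the coordinates fixed for $(\bar G,\bar w)$. Let $T\in U$ have the identity as residue, and put $(G_1,w_1)=(G,w)T$. The point $\omega=T0$ is a *center* of $(G,w)$ in either of two cases.

(i) We have $w_1=0$, and $G_1$ has no terms of weight $<N$.

(ii) For some infinitesimal $r>0$, the pair $(\tilde G,\theta)=(G_1,w_1)\Delta_r$ is admissible, its residue is a chosen model $(P,\vartheta)$, and it has a center $\tilde\omega$ such that

$$\pi(\tilde G)=0,\qquad\tilde\omega-\vartheta\ \text{ is $H_1$-orthogonal to }L,\qquad\tilde G_{\alpha_0}=P_{\alpha_0}\ \text{ if }P\ne\sigma_0.\tag{9}$$

In both cases $\pi(G_1)=0$. Condition (9) ties each scale to the center at the next smaller scale, so we prove existence together with smooth dependence.

**Lemma 3.** *For an admissible pair there are a finite tuple $\rho$ and a real smooth map $\Omega$, defined near $(\bar\rho,1)$, with these properties. For each $\tau\in\Gamma$ with $\bar\tau=1$, the point $\Omega(\rho,\tau)$ is a center of $(G,w)\tau$. For real $\tau$ near $1$, we have $\Omega(\bar\rho,\tau)=\tau^{-1}\bar w$.*

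*Proof.* We use induction on the type. By (8), there is $T_0\in U$ with residue $1$ such that $(G_0,w_0)=(G,w)T_0$ satisfies $\pi(G_0)=0$ and $(w_0)_V=0$.

Let $\Gamma_0\subset\Gamma$ be generated by the scalars and the linear maps whose entries $a_{ij}$ vanish when $m_j<m_i$. Its Lie algebra is complementary to that of $U$. We can therefore write $\tau T_1=T_0\lambda$, with $T_1\in U$ and $\lambda\in\Gamma_0$ depending smoothly on $(T_0,\tau)$.

If $(G_0,w_0)$ satisfies (i), so does $(G_0,w_0)\lambda$, and we take $\Omega=T_10$.

Otherwise the largest of the numbers $|w_{0,i}|^{1/m_i}$ and $|G_{0,\alpha}|^{1/(N-|\alpha|)}$, for $|\alpha|<N$, is a positive infinitesimal. For a suitable real multiple $r$ of it, the pair $(G_2,w_2)=(G_0,w_0)\Delta_r$ has a chosen model $(P,\vartheta)$ as residue. By Lemma 2 the induction hypothesis applies to this pair, giving $\rho_2$ and $\Omega_2$. For $S\in U$ and $t$ near $1$, put

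$$T=T_1\Delta_rS\Delta_r^{-1},\qquad\tau_2=(\Delta_r^{-1}\lambda\Delta_r)\,S\Delta_t.$$

Both expressions contain only nonnegative powers of $r$, and $(G,w)\tau T\Delta_{rt}=(G_2,w_2)\tau_2$. Impose (9) on this pair, with $\tilde\omega=\Omega_2(\rho_2,\tau_2)$. These are smooth equations in $(S,t)$, as many as there are unknowns, with parameters $\tau$ and $\rho=(T_0,r,G_2,\rho_2)$. At $(\bar\rho,1)$ they are solved by $(S,t)=(1,1)$.

Their Jacobian there is nonsingular. To see this, take an element of its null space. Translations in $V$ and dilations do not affect the equation $\pi=0$, and $X\mapsto\pi(XP)$ is triangular and invertible on $\mathfrak u$. So the component in $\mathfrak u$ vanishes. If $P\ne\sigma_0$, the last equation of (9) removes the dilation. What remains is determined by the displacement of $\vartheta$. This displacement lies in $L$ and is $H_1$-orthogonal to $L$, so it vanishes by Lemma 2.

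The implicit function theorem now gives $(S,t)$, and we take $\Omega=T0$. At $\rho=\bar\rho$ we have $r=0$ and $T_0=1$, so $T0=T_10=\tau^{-1}0$. ∎

## Calculation with sums of squares

Take two ultrapowers $R,R'$, and let primed data belong to $R'$. Put $\mathcal A=R\otimes_{\mathbb R}R'$. Let $\mathcal B\subset\mathcal A$ be the tensor product of the two rings of finite elements. It has a residue map to $\mathbb R$, and its elements of residue zero are called infinitesimal.

Fix an ideal $\mathcal I\subset\mathcal A$. In $\mathcal A$, the notation $\xi\ge\eta$ will mean that $\xi-\eta$ is a sum of squares modulo $\mathcal I$.

For $E\ge0$, write $\xi\in O(E)$ if $-CE\le\xi\le CE$ for some $C$, and $\xi\in o(E)$ if this holds for every $C>0$. Write $\xi\in O(\sqrt E)$ if $\xi^2\in O(E)$, and similarly for $o$. These four classes are real vector spaces. We use the following rules.

(a) Multiplication by $\mathcal B$ preserves each class, and multiplication by an infinitesimal changes $O$ into $o$. An element of $\mathcal B$ with positive residue is $\ge0$. These facts follow from the identity
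$$2(EF\pm\xi\eta)=(E+\xi)(F\pm\eta)+(E-\xi)(F\mp\eta).$$

(b) The product of two elements of $O(\sqrt E)$ is in $O(E)$. It is in $o(E)$ if one factor is in $o(\sqrt E)$. Use $\pm2\xi\eta\le t\xi^2+t^{-1}\eta^2$.

(c) If $\beta\in\mathcal B$ equals $\xi+\eta$, with $\xi\in O(\sqrt E)$ and $\eta\in O(E)$, then $\beta\in O(\sqrt E)$. Indeed $\beta^2\le\xi^2+2\beta\eta$.

(d) Let $r\in R$ and $r'\in R'$ be nonnegative. A real binary form which is nonnegative on the positive quadrant is $\ge0$ at $(r,r')$. A real polynomial in $\sqrt s$ which is nonnegative for $s\ge0$ is $\ge0$ at $s=r/r'$, if $r'>0$. After extracting square roots, both reduce to the fact that nonnegative binary forms are sums of squares.

A kernel $Q$ over $R'$ is *tangent* to a finite nonnegative kernel $G'$ if, in the ordered field $R'$,

$$Q(z,z')^2\le C\,(1+|z|^2+|z'|^2)^d\,|z-z'|^2\,G'(z,z')\quad\text{for all }z,z'.\tag{10}$$

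Tangent kernels have finite coefficients. Tangency is preserved by a finite affine substitution with finite inverse.

The derivative at $G'$ of a polynomial family of nonnegative kernels with finite coefficients is tangent to $G'$. This is Glaeser's argument. The value $\phi(t)$ of the family at $(z,z')$ satisfies $|\phi'(0)|\le M$ and $0\le\phi(0)+t\phi'(0)+Mt^2$ for $|t|\le1$, with $M=C(1+|z|^2+|z'|^2)^d|z-z'|^2$. Hence $\phi'(0)^2\le4M\phi(0)$.

For finite kernels we write $G\sim_EG'$ if, coefficient by coefficient,

$$G-G'=\sum_i\xi_iQ_i+O(E),\qquad\xi_i\in O(\sqrt E),\quad Q_i\text{ tangent to }G'.\tag{11}$$

By (c), the coefficients of $G-G'$ then lie in $O(\sqrt E)$.

## The local inequality

**Lemma 4.** *Let $(G,w)$ and $(G',w')$ be admissible pairs with the same residue, whose quadratic form is $H$. Let $\omega,\omega'$ be centers, and suppose $G\sim_EG'$. Put $p=\nabla G'(w,w')$. There is $Z\ge0$ such that, with $F=E+Z+H[\omega-\omega']$, we have $p\in O(\sqrt F)$ and*

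$$G'(w,w')+p^Th+H[h]\ \ge\ c\big(Z+H[\omega-\omega'+h]\big)-o(F+|h|^2)\tag{12}$$

*for all $h\in\mathcal A^n$.*

Here a final term $-o(D)$ means that the inequality holds with $-\varepsilon D$ for every real $\varepsilon>0$, with $c$ independent of $\varepsilon$. In particular, taking $E=0$ and $h=0$ gives $G'(w,w')\ge0$.

*Proof.* We use induction on the type, with the notation of the definition of centers on both sides.

**1) Reduction.** Put $E_1=E+H[\omega-\omega']$. Subtract the equations $\pi(T^*G)=0$ and $(T0)_V=\omega_V$ from their primed versions. By (8), a matrix over $\mathcal B$ with invertible residue sends $T-T'$ into $O(\sqrt{E_1})$. Rule (a) then gives $T-T'\in O(\sqrt{E_1})$.

Expand $T^*G$ to first order about $(T',G')$. The derivatives in $T$ are tangent to $G_1'$, and the remainder is in $O(E_1)$. Thus $G_1\sim_{E_1}G_1'$. From now on $\xi_i,Q_i$ refer to this relation.

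Put $g=G_1'(w_1,w_1')$ and $q=\nabla G_1'(w_1,w_1')$. It suffices to find $Z\ge0$ such that

$$\begin{gathered}q_V\in O(\sqrt{Z+E_1}),\qquad q-q_V\in o(\sqrt{Z+E_1}),\\ g+q^Th+H[h]\ge c(Z+|h|^2)-o(E_1)\quad\text{for }h\in V\otimes\mathcal A.\end{gathered}\tag{13}$$

Indeed, $\eta=T'^{-1}w-w_1$ is infinitesimal and equals $\omega-\omega'+o(\sqrt{E_1})$. Expanding $G'(w,w')=G_1'(w_1+\eta,w_1')$ and its gradient in $\eta$ gives $p\in O(\sqrt F)$. It also shows that the left side of (12) is

$$g+q^T(\eta+h)+H[\eta+h]+o(F+|h|^2).$$

Within the same error we may replace $\eta+h$ by $(\omega-\omega'+h)_V$, and (13) applies.

If both centers are in case (i), then $g=0$ and $q=0$, and we take $Z=0$. This covers $V=\mathbb R^n$, where there are no models.

If exactly one center is in case (i), give that side the scale $0$. Assign to it one of the models $(\sigma_0,\pm e_j)$, with $e_j\notin V$, outside the orbit of the other model. On both sides we then have $w_1=\delta_r\theta$, and $G_{1,\alpha}=r^{N-|\alpha|}\tilde G_\alpha$ for $|\alpha|<N$.

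We also need a bound on $Q_i$. For $r'\le t\le1$ and $t>0$, the kernel $t^{-N/2-1}\delta_t^*Q_i$ satisfies (10) relative to $t^{-N}\delta_t^*G_1'$, with the same constant. The latter kernels have uniformly bounded coefficients. Taking $t=r'$, or letting $t\to0$ in $R'$ if $r'=0$, we obtain

$$Q_{i,\alpha}\in r'^{\,N/2+1-|\alpha|}\,\mathcal B\qquad(|\alpha|\le N/2).\tag{14}$$

**2) Models in different orbits.** Let the models be $(P,\vartheta)$ and $(P',\vartheta')$. Take $Z=r^N+r'^N$. By (d), monomials in $r,r'$ of degree $N$ lie in $O(Z)$, and those of degree $N/2$ lie in $O(\sqrt Z)$. In higher degrees $O$ becomes $o$. Since $q_i$ is a $\mathcal B$-combination of monomials of degree at least $N-m_i$, the first line of (13) holds.

For real $t'\ge0$, let $P'_{t'}$ be the definite kernel with coefficients $t'^{\,N-|\alpha|}P'_\alpha$. For $h\in V$, complete the square:

$$P'_{t'}(\delta_t\vartheta+h,\delta_{t'}\vartheta')=H[h+\psi(t,t')]+\chi(t,t').$$

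Here $\psi$ and $\chi$ are real forms of degrees $N/2$ and $N$. On the quadrant, $\chi$ is nonnegative and vanishes only where $\delta_t\vartheta=\delta_{t'}\vartheta'$. Replacing bounded coefficients by their residues gives

$$g+q^Th+H[h]=H[h+\psi(r,r')]+\chi(r,r')+o(Z+|h|^2).$$

For $|\alpha|<N$ put $\phi_\alpha=P_\alpha t^{N-|\alpha|}-P'_\alpha t'^{\,N-|\alpha|}$. On the quadrant it has the same sign as a suitable linear form $l_\alpha$. Put $f_\alpha=l_\alpha\cdot(t+t')^{|\alpha|-1}$. The orbits are different and neither model is $(\sigma_0,0)$, so $\chi+\sum f_\alpha\phi_\alpha$ is positive on the closed quadrant away from the origin. By (d), its value at $(r,r')$ is $\ge cZ$.

On the other hand, $f_\alpha(r,r')$ is infinitesimal, and $f_\alpha(r,r')Q_{i,\alpha}\in o(\sqrt Z)$. For $|\alpha|\le N/2$ this follows from (14), and otherwise from the degree of $f_\alpha$. Hence (11) gives, at $(r,r')$,

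$$f_\alpha\phi_\alpha=f_\alpha\,(G_{1,\alpha}-G'_{1,\alpha})+o(Z)\in o(Z+E_1).$$

Since $\psi(r,r')\in O(\sqrt Z)$, the second line of (13) follows.

**3) Equal models.** Let both models be $(P,\vartheta)$. Put

$$s=r/r',\qquad\zeta=\tfrac2N(s^{N/2}-1),\qquad\epsilon_j=s^j-1-j\zeta,\qquad\hat E=r'^{-N}E_1,\qquad\tilde E=\hat E+\zeta^2,$$

and write $O(\zeta)$ for $O(\sqrt{\zeta^2})$. Then

$$\begin{aligned}&s^j-1\in O(\zeta)\quad(0\le j\le N/2),&&r'^{\,j-N/2}(s^j-1)\in o(\zeta)\quad(j>N/2),\\&\epsilon_j\in O(\zeta^2)\quad(0\le j\le N),&&r'^{\,j-N}\epsilon_j\in o(\zeta^2)\quad(j>N).\end{aligned}\tag{15}$$

The left column follows from (d). For the right column, factor out $s-1$ or $(s-1)^2$ and absorb the excess powers of $s$ by means of $r's=r$.

We claim that $\tilde G\sim_{\tilde E}\tilde G'$. The kernels $\tilde Q_i=r'^{-N/2}\delta_{r'}^*Q_i$ are tangent to $\tilde G'$, and their coefficients are infinitesimal by (14). The elements $\hat\xi_i=r'^{-N/2}\xi_i$ lie in $O(\sqrt{\hat E})$. Relation (11) reads

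$$r'^{\,|\alpha|-N}(G_{1,\alpha}-G'_{1,\alpha})=\sum_i\hat\xi_i\tilde Q_{i,\alpha}+r'^{\,|\alpha|}O(\hat E).\tag{16}$$

If $|\alpha|\le N$, the left side is $s^{N-|\alpha|}\tilde G_\alpha-\tilde G'_\alpha$, and (15) and (c) show that $\tilde G_\alpha-\tilde G'_\alpha\in O(\sqrt{\tilde E})$. If $|\alpha|=N+k>N$, the left side is $\tilde G_\alpha-\tilde G'_\alpha-r'^k(k\zeta+\epsilon_k)G_{1,\alpha}$. In both cases

$$\tilde G_\alpha-\tilde G'_\alpha=\sum_i\hat\xi_i\tilde Q_{i,\alpha}+\zeta\,(|\alpha|-N)\tilde G'_\alpha+O(\tilde E).$$

The kernel multiplying $\zeta$ is the derivative of $(1-t)^N\delta_{1+t}^*\tilde G'$ at $t=0$, so it is tangent. This proves the claim.

By Lemma 2, the induction hypothesis applies to $(\tilde G,\theta)$ and $(\tilde G',\theta')$. Denote the resulting quantities by $\tilde p,\tilde Z,\tilde F$. Put

$$Z_1=\tilde Z+H_1[\tilde\omega-\tilde\omega'],\qquad Z=r'^N(Z_1+\zeta^2),$$

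so that $Z+E_1=r'^N\tilde F$. The orthogonality in (9) turns (12) into

$$\tilde G'(\theta,\theta')+\tilde p^Th^*+H_1[h^*]\ge c\big(Z_1+H_1[h^*]\big)-o(\tilde F+|h^*|^2)\qquad(h^*\in L\otimes\mathcal A).\tag{17}$$

Now $r'^{-N}g=\tilde G'(\delta_s\theta,\theta')=\sum g_js^j$. Here $g_j\in\mathcal B$, with $g_j\in r'^{\,j-N}\mathcal B$ for $j>N$, and $\sum\bar g_j=\sum j\bar g_j=0$. Substituting $s^j=1+j\zeta+\epsilon_j$ and using (15) gives

$$r'^{-N}g=\tilde G'(\theta,\theta')+\zeta\,\tilde p^Te+P(\delta_s\vartheta,\vartheta)+o(\tilde F).$$

Likewise $r'^{-N/2}q_i=r'^{\,N/2-m_i}\partial_i\tilde G'(\delta_s\theta,\theta')$ is a polynomial in $s$ over $\mathcal B$, whose coefficient of $s^j$ is in $r'^{\,j-N/2}\mathcal B$ for $j>N/2$. By (15) it equals $\tilde p_i+\partial_iP(\delta_s\vartheta,\vartheta)+o(\zeta)$ if $m_i=N/2$, where the middle term is in $O(\zeta)$. It lies in $o(\sqrt{\tilde F})$ if $m_i<N/2$. This gives the first line of (13).

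With $\tilde h=r'^{-N/2}h$ and $\kappa=P(\delta_s\vartheta+\tilde h,\vartheta)$, it also gives

$$r'^{-N}\big(g+q^Th+H[h]\big)=\tilde G'(\theta,\theta')+\tilde p^T(\zeta e+\tilde h)+\kappa+o(\tilde F+|\tilde h|^2).\tag{18}$$

It remains to bound (18) below by $c(Z_1+\zeta^2+|\tilde h|^2)-o(\hat E)$.

*Suppose $P\ne\sigma_0$.* For $\alpha=\alpha_0$, the left side of (16) is $P_\alpha(s^{N-|\alpha|}-1)$ by (9). Multiply (16) by $(s^{|\alpha|}-1)/P_\alpha$. The left side becomes $\ge c\zeta^2$ by (d). The right side lies in $o(\tilde E)$, by (15) and because $r^{|\alpha|}-r'^{\,|\alpha|}$ is infinitesimal. Hence $\zeta^2\in o(\hat E)$. Up to its error term, (18) is then the left side of (17) with $h^*=\tilde h$, and the bound follows.

*Suppose $P=\sigma_0$.* Complete the square: $\kappa=H[\tilde h+\psi(s)]+\chi(s)$, with $\psi(s)\in O(\zeta)$. By definiteness, $\chi$ has degree exactly $N$ and is positive for real $s\ge0$ other than $1$. By Lemma 2 its zero at $1$ has order two. Thus

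$$c(\zeta^2+|\tilde h|^2)\le\kappa\le C(\zeta^2+|\tilde h|^2).$$

Writing $\chi$ as a sum of squares of polynomials in $\sqrt s$, we get $\kappa=|\Theta|^2$. The vector $\Theta$ is a real linear function of $\tilde h$ plus polynomials in $\sqrt s$ of degree at most $N$ that vanish at $1$. Regard its differential $\Theta_1$ at $(s,\tilde h)=(1,0)$ as a linear map on $L=\mathbb Re\oplus V$. Then $|\Theta_1h|^2=H_1[h]$ on $L$, and $\Theta=\Theta_1(\zeta e+\tilde h)+O(\zeta^2)$ by (d).

Choose $h^*\in L\otimes\mathcal A$ so that $\Theta_1h^*$ is the orthogonal projection of $\Theta$ onto the range of $\Theta_1$. Then

$$h^*=\zeta e+\tilde h+O(\zeta^2),\qquad\kappa-H_1[h^*]\ge0.$$

Since $\tilde p$ is infinitesimal, we may replace $\zeta e+\tilde h$ by $h^*$ in (18). By (17), the result is at least $c(Z_1+\kappa)-o(\tilde F+|\tilde h|^2)$. This gives the required bound. ∎

## Passage to the whole space

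We can now prove the factorization theorem.

**1) Normalization.** By Lemma 1 it suffices to treat definite kernels $\sigma=\sigma_0+\text{terms of weight}<N$, for each of finitely many systems of weights.

In the coordinate space of weight $N/k$, choose a basis of largest determinant within the compact set $\{\sigma_0(\cdot,0)\le1\}$. Then $\sigma_0(e_i,0)\le1$, and Cramer's rule gives $\sigma_0(h,0)\ge\max|h_i|^k$ on that space. A dilation makes the coefficients of weight $<N$ at most $1$ in absolute value.

By (7), the members of $\mathcal C$ satisfying these conditions form a compact set $\mathcal F$. As in Lemma 1, all of them, and their homogeneous parts $\sigma_0$, are definite.

**2) A pair of ultrafilters.** Take any two ultrafilters on $I=\mathcal F\times\mathbb R^n$, with ultrapowers $R,R'$. The identity map of $I$ defines pairs $(G,z)$ and $(G',z')$. Let $\mathcal I$ be generated by the coefficients of $G-G'$. We claim that

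$$G'(z,z')\ge0\quad\text{in }\mathcal A.\tag{19}$$

If $\bar G\ne\bar G'$, then $-1\ge0$ and (19) is trivial. Otherwise let $\sigma_0$ be the part of weight $N$ of the common residue, and note that $G\sim_0G'$. If $z$ and $z'$ are finite, (19) follows from rule (a) when $\bar z\ne\bar z'$, and from Lemmas 3 and 4 when $\bar z=\bar z'$.

If $z$ is infinite, write $z=\delta_r\theta$, with $r$ infinite, $\theta$ finite and $\bar\theta\ne0$. Then $\tilde G=r^{-N}\delta_r^*G$ has residue $\sigma_0$. Do the same for $z'$ if it is infinite. There are three cases.

- If just one point is infinite, divide $G'(z,z')$ by the corresponding $r^N$ or $r'^N$. The quotient lies in $\mathcal B$ and has positive residue.
- If both are infinite and $\bar\theta,\bar\theta'$ lie on different dilation orbits, then $r'^{-N}G'(z,z')=\sigma_0(\delta_s\bar\theta,\bar\theta')+o(1+s^N)$. The first term is $\ge c(1+s^N)$ by (d).
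- In the remaining case we arrange that $\bar\theta=\bar\theta'=\vartheta$. Put $e=(m_i\vartheta_i)_i$. The last argument of Lemma 2 gives $H_1[e]>0$. By Lemma 3 and the implicit function theorem, we may multiply $r,r'$ by factors of residue $1$ so that the centers satisfy the orthogonality in (9) with $L=\mathbb Re$. Now repeat the calculation of (17) and (18) and the case $P=\sigma_0$, with this $L$, $E_1=0$ and $h=0$. Smallness of $r,r'$ is not needed, since no monomial has weight $>N$, no $Q_i$ occurs, and no gradient estimate is required. The result is $r'^{-N}G'(z,z')\ge c(Z_1+\zeta^2)\ge0$.

This proves (19).

**3) Compactness.** Relation (19) is a finite identity in $R\otimes R'$, and elements of $\mathcal I$ vanish when the same kernel is taken on both sides. So there are sets $I_0,I_0'$ in the two ultrafilters, and finitely many real functions, such that

$$\sigma(z,z')=\sum_j\Big(\sum_i\phi_i(\sigma,z)\,\psi_{ij}(\sigma,z')\Big)^2$$

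whenever $(\sigma,z)\in I_0$ and $(\sigma,z')\in I_0'$.

The space of pairs of ultrafilters is compact, so finitely many such rectangles $I_0\times I_0'$ cover $I\times I$. Refine them into disjoint rectangles, multiply the functions by the indicators of the sides, and add the identities. We obtain one identity of this form, valid for all $\sigma\in\mathcal F$ and all $z,z'$. It is (1), with $\Phi=\phi\phi^T$ and $\Psi=\psi\psi^T$, and its order does not depend on $\sigma$.

This proves the factorization theorem, and with it the duality theorem. ∎

## The modified theorem

The method also applies to maps that come from no objective function.

*Let $M:\mathbb R^n\to\mathbb R^n$ be a polynomial map of degree less than $d$. Suppose that its Jacobian $J$ satisfies, at every point and for all $h,k$,*

$$h^TJh\ge0,\qquad(k^TJh)^2\le\lambda\,(h^TJh)(k^TJk).$$

*Then $(M(z)-M(z'))^T(z-z')$ has a factorization whose order depends only on $n,d,\lambda$. For every $q$, the solutions of*

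$$z\ge0,\qquad M(z)+q\ge0,\qquad z^T(M(z)+q)=0$$

*are the $z$-components of the solutions of the semidefinite system*

$$\begin{gathered}z\ge0,\qquad p+q\ge0,\qquad t+q^Tz\le0,\qquad X\succeq0,\\ t-p^Tz'-M(z')^T(z-z')=\langle X,\Psi(z')\rangle\quad\text{for all }z'.\end{gathered}$$

*Proof.* For fixed $\lambda$, these kernels form a class stable under affine substitutions. The hypothesis shows that $h^TJh=0$ implies $Jh=0$.

If $\sigma(e_i,0)=0$, then $M$ is constant on $\mathbb Re_i$. Hence $(M(z)-M(0))^T(z-te_i)\ge0$ for all $t$, so $M_i$ is constant. This proves (A), and closedness follows as for (6).

In (B), the orbit $\gamma$ of $0$ has $\sigma(\gamma(t),\gamma(t'))$ proportional to $(t-t')^{N/\nu}$, with $N/\nu>2$. So $\dot\gamma^TJ\dot\gamma=0$, and $M$ is constant on the orbit. Definiteness then gives $\gamma=0$. The class is therefore regular.

A solution $z$ of the complementarity problem satisfies the system with $p=M(z)$, $t=p^Tz$ and $X=\Phi(z)$. Conversely, the system gives $(M(z')+q)^T(z'-z)\ge0$ for all $z'\ge0$. Letting $z'$ approach $z$ along segments yields the complementarity conditions. ∎

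## Remarks

Huard's two cases appear as the two simplest parts of the proof. Partially linear variables are removed by the first assertion of Lemma 1. A nonsingular Hessian corresponds to $V=\mathbb R^n$, where the induction stops at once. Lemma 2 shows that every other singularity is resolved after finitely many changes of scale.

The order $\ell$ comes from compactness, and we make no claim that it grows polynomially with $n$. However, each matrix in Problem II′ needs only the order corresponding to the variables that its own polynomial involves. If every polynomial has bounded degree and involves a bounded number of variables, all the matrices have bounded order, however large the program.

We have not settled the case of arbitrary monotone polynomial maps. The map $M(z)=(\tfrac43z_1^3,\ z_2-2z_1^2)$ has the kernel

$$\big(z_2-z_1^2-z_2'+z_1'^2\big)^2+\tfrac13(z_1-z_1')^4.$$

This kernel has a factorization, but it is invariant under the field $\partial_1+2z_1\partial_2$ and so violates (B).
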